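# GUESSING THE INTENSITY AND THE DRIFT OF A STATIONARY PROCESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ornstein showed that the conditional probability of the next output of a stationary process can be guessed from finite pieces of the past, without knowing the process. We extend this to outputs that are only an instant away. Let a semimartingale $V$ and a nondecreasing clock $C$ be observed as part of a process with stationary increments. We give one scheme whose guesses converge, almost surely at $dC$-almost every time, to the density of the compensator of $V$ with respect to that of $C$. We assume that, over unit time, the largest jump of $(V,C)$ and the negative variation of the compensator of $V$ have finite means. Ornstein's theorem is the case of a clock that ticks at unit intervals. Ordinary time gives the conditional intensity of every stationary simple point process that has one, with no moment assumption. For ordinary time and bounded jumps, our guesses converge to the drift almost surely if it is integrable, and in probability without that condition. When side information is observed, no scheme converges almost surely under a moment condition on the drift weaker than the first.

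## Introduction

Our processes run in continuous time and have stationary increments. Fix $d\ge2$, and let $\Omega$ be the space of right continuous paths $z:\mathbb R\to\mathbb R^d$ with left limits and $z(0)=0$. Put $(\theta_tz)(s)=z(t+s)-z(t)$. A *process* is a probability $P$ on $\Omega$ that is preserved by every $\theta_t$, and $Z$ denotes its path. Ergodicity is not required. Let $\mathcal F^0_t$ be generated by the increments up to time $t$, and let $\mathcal F_t$ be the usual right continuous completion. Martingales and predictability refer to $(\mathcal F_t)$.

The first coordinate of $Z$, called $V$, is what we want to predict. The second, $C$, is a clock. Any others are side information. We put $Y=(V,C)$, use the maximum norm, and assume:

**(A)** $C$ is nondecreasing, $V$ is a semimartingale, and $J=\sup_{0<t\le1}|\Delta Y_t|$ has finite mean.

Then $V$ and $C$ have compensators $V^p$ and $C^p$. These are the predictable processes of locally finite variation for which $V-V^p$ and $C-C^p$, started at any fixed time, are local martingales. Let $\rho_t$ be a predictable density, with respect to $dC^p$, of the absolutely continuous part of $dV^p$. The measures $P(dz)\,dC_t$ and $P(dz)\,dC^p_t$ agree on predictable sets, so $\rho_t$ is determined for $dC$-almost every $t$. (For these facts see [5, Chapter I, §§3–4].) The number $\rho_t$ is the expected change of $V$ per expected unit of the clock, given the whole past.

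A *guessing scheme* is a sequence of measurable functions $f_n$ on $\Omega$ such that $f_n$ depends only on the increments in $[-n,0)$. Its guess at time $t$ is $f_n(\theta_tZ)$. We ask for one scheme that converges to $\rho_t$ whatever the process may be.

For a binary sequence this is Cover's question, which Ornstein answered [8]. Algoet extended the answer to outputs in a Polish space [2] and treated conditional means of integrable outputs [3]. Morvai, Yakowitz and Györfi [7] found a much simpler scheme. In continuous time, Scarpellini [10] and Morvai and Weiss [6] estimate the conditional mean of the value a fixed time ahead.

To reach an intensity or a drift, the lag must shrink to zero, and the error must be small compared with the lag. Those theorems give no rate with which to arrange this. We know of no earlier universal scheme for either quantity. We will construct one, under the following further hypothesis, which is automatic if $V$ is nondecreasing.

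**(B)** The negative variation of $V^p$ over $(0,1]$ has finite mean.

**THEOREM 1.** *There is a guessing scheme such that for every process satisfying* (A) *and* (B), *with probability one,*
$$f_n(\theta_tZ)\to\rho_t\qquad\text{for } dC\text{-almost every } t .$$

Suppose a stationary binary sequence is printed at unit intervals, with a uniform random phase. Let $C$ count the outputs and $V$ count the zeros. At a printing time, $\rho_t$ is the probability of a zero given the past, and the guess is a function of the last $n$ outputs. So Theorem 1 contains Ornstein's theorem. Letting $V$ add up integrable real outputs gives their conditional mean.

The clock $C_t=t$ gives new cases. When $\rho$ is taken in a stationary version, $\rho_t=\rho_0\circ\theta_t$, the conclusion becomes $f_n(Z)\to\rho_0$ almost surely.

* Let $V$ count the points of a stationary simple point process. Then (A) and (B) always hold, even if the mean number of points in an interval is infinite. The limit is the conditional intensity, if there is one. Otherwise it is the density of the absolutely continuous part of the compensator.
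* Let $V$ have bounded jumps and $dV=b_t\,dt+dM_t$, where $b$ is stationary and predictable, $E|b_0|<\infty$, and $M$ is a local martingale. The limit is the drift $b_0$. No moment of $M$ is needed.

The clock may also be singular and continuous, like a local time.

For the drift we can say exactly what the first moment is needed for.

**THEOREM 2.** *Suppose that $C_t=t$ and that $V$ is a semimartingale with bounded jumps. Then, without* (B), *the same guesses $f_n(\theta_tZ)$ converge to $\rho_t$ in $P\times dt$ measure on $\Omega\times(0,1]$. For a stationary version of $\rho$, this says that $f_n(Z)\to\rho_0$ in probability.*

**THEOREM 3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{x\to\infty}\varphi(x)/x=0$. For every guessing scheme with $d=3$ there is an ergodic process $Z=(V,C,X)$ with the following properties.*

1. *$C_t=t$, $X$ is Lipschitz, and $dV=b_t\,dt+dW_t$. Here $W$ is an $(\mathcal F_t)$-Brownian motion, and $b$ is stationary, predictable and locally bounded, with $E\varphi(|b_0|)<\infty$.*
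2. *It is not true that $f_n(Z)\to b_0$ almost surely.*

Thus, among the processes in 1, the condition $E\varphi(|b_0|)<\infty$ allows almost sure guessing if and only if $\liminf\varphi(x)/x>0$. Guessing in probability needs no such condition. We make no claim about rates, and our scheme uses very long stretches of the past.

Three ideas are borrowed. Taking one sample at each recurrence, so that the samples form a martingale, comes from [7]. Differentiating one semimartingale with respect to another on the predictable $\sigma$-field goes back to Airault and Föllmer [1]. Defeating a scheme in stages, each time waiting until it has converged, is the method of Bailey [4] and Ryabko [9]. What we add for Theorem 1 is a system of recurrences whose cells are nested in both path and time, together with a stopping rule for the increments. The nesting lets the lag shrink inside a single martingale, and the stopping removes the moment conditions on the noise.

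We turn to the construction. We first guess at times in $(0,1]$, using the dyadic grid. For $m\ge1$ put
$$h=2^{-m},\qquad N=N_m=2^{10m},\qquad I_j=(jh,(j+1)h]\quad(0\le j<2^m).$$
We omit the index $m$ when it is fixed. To *round* a vector is to clip each coordinate to $[-2^m,2^m]$ and then move it toward zero to a multiple of $h^2$. Let
$$\tau_j=\inf\{u>jh:\ |Y_u-Y_{jh}|>1\}\wedge(j+1)h,\qquad D_j=Y_{\tau_j}-Y_{jh},$$
and let $\xi_j=(\xi^V_j,\xi^C_j)$ be $D_j$ rounded. It takes finitely many values and is determined by the increments in $[jh,(j+1)h]$. Since $|D_j|\le1+|\Delta Y_{\tau_j}|$,
$$|\xi_j-D_j|\le h^2+|\Delta Y_{\tau_j}|\,1\{|\Delta Y_{\tau_j}|>2^m-1\}.\tag{1}$$

We define finite partitions $\alpha_{k,j}=\alpha^m_{k,j}$ of $\Omega$, for $1\le k\le N+1$ and $0\le j\le2^m$. The partition $\alpha_{1,j}$ is generated by

(i) the partition $\alpha^{m-1}_{N_{m-1}+1,\lfloor j/2\rfloor}$, if $m>1$;

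(ii) the variables $\xi_i$, $i<j$;

(iii) the rounded increments $Z_u-Z_s$, for $s<u$ in $h\mathbb Z\cap[-m,jh]$;

(iv) the events $\{\sup_{s\le v\le u}|Y_v-Y_s|\le1\}$, for $s<u$ in $h\mathbb Z\cap[0,jh]$.

Suppose the $\alpha_{k,j}$ are defined for one $k$. For $j<2^m$, let $R$ be $N$ times the number of atoms of $\alpha_{k,j}$. Look for the least $r\in\{1,\dots,R\}$ such that $\theta_{-r}z$ lies in the same atom as $z$. Define the *sample*
$$\eta_{k,j}(z)=\xi_j(\theta_{-r}z),$$
and put $\eta_{k,j}(z)=0$ if there is no such $r$. Let $\alpha_{k+1,j}$ be generated by $\alpha_{k,j}$ and the samples $\eta_{k,i}$ with $i\le j$.

By induction, $\alpha_{k,j}$ becomes finer as $k$ or $j$ increases. Moreover $\alpha_{k,j}$ and $\eta_{k,j}$ are determined by the increments in $[-L_m,jh]$, for integers $L_m$ that we may take strictly increasing. None of these objects depends on $P$.

For $t\in I_j$ put
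$$g_m(z,t)=\sum_{k=1}^N\eta^V_{k,j}(z)\Big/\sum_{k=1}^N\eta^C_{k,j}(z),$$
with the value $0$ if the denominator vanishes. To remove the dependence on the position of the grid, let $F_m(z)$ be the smallest median of $g_m(\theta_{-u}z,u)$ when $u$ is uniform on $(0,1]$. It depends only on the increments in $[-L_m-1,0)$. **Our scheme is $f_n=F_m$, where $m$ is largest with $L_m+1\le n$.** If there is no such $m$ we guess $0$.

For the analysis, put
$$G_m(z,t)=(G^V_m,G^C_m)=\frac1N\sum_{k=1}^NE(\xi_j\mid\alpha_{k,j})(z),\qquad t\in I_j .$$

**LEMMA 1.** *For every process, with probability one,*
$$\frac1N\sum_{k=1}^N\eta_{k,j}-\frac1N\sum_{k=1}^NE(\xi_j\mid\alpha_{k,j})=o(h^2)\qquad(m\to\infty),$$
*uniformly in $j$.*

PROOF. We treat each coordinate separately. Let $A$ be an atom of $\alpha_{k,j}$, and let $r_A$ be the first return time to $A$ under $\theta_{-1}$. The return map preserves the restriction of $P$ to $A$, so
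$$\int_A\xi_j\circ\theta_{-r_A}\,dP=\int_A\xi_j\,dP .$$
The sets $\theta_{-i}(A\cap\{r_A>R\})$, $0\le i\le R$, are disjoint. Each therefore has probability less than $1/R$. Summing over the atoms, the search fails with probability at most $1/N$. Hence
$$E\big|E(\eta_{k,j}\mid\alpha_{k,j})-E(\xi_j\mid\alpha_{k,j})\big|\le2^m/N .$$

The sample $\eta_{k,j}$ is $\alpha_{k+1,j}$-measurable. So the variables $\eta_{k,j}-E(\eta_{k,j}\mid\alpha_{k,j})$, $1\le k\le N$, are orthogonal, and their second moments are at most $4^m$. The difference in the lemma thus has mean absolute value at most
$$2^mN^{-1/2}+2^mN^{-1}\le2h^4 .$$
After division by $h^2$, this bound is summable over all $j$ and $m$. ∎

**LEMMA 2.** *Assume* (A) *and* (B). *With probability one, for $dC$-almost every $t\in(0,1]$,*
$$\liminf_mG^C_m/h>0\qquad\text{and}\qquad G^V_m/G^C_m\to\rho_t .$$

PROOF OF THEOREM 1. By Lemmas 1 and 2, almost surely $g_m(Z,t)\to\rho_t$ for $dC$-almost every $t\in(0,1]$.

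For each real $s$, the path $\theta_sZ$ has law $P$, and its compensators are those of $Z$, shifted. So, almost surely, $g_m(\theta_sZ,t-s)\to\rho_t$ for $dC$-almost every $t\in(s,s+1]$. Integrate over $s$, apply Fubini's theorem, and put $u=t-s$. We find that almost surely, for $dC$-almost every $t$,
$$g_m(\theta_{-u}\theta_tZ,u)\to\rho_t\qquad\text{for almost every }u\in(0,1].$$
The medians $F_m(\theta_tZ)$ then have the same limit. ∎

Two more lemmas are needed for Lemma 2. For $1\le k\le N_m$, let $\Pi_{m,k}$ be the partition of $\Omega\times(0,1]$ into the *cells* $A\times I_j$, where $A\in\alpha^m_{k,j}$. By (i), these partitions become finer when the pairs $(m,k)$ are ordered lexicographically. Let $\mathcal P$ be the $\sigma$-field they generate. We write $\lambda=P\times dt$.

**LEMMA 3.** *Every set in $\mathcal P$ is predictable. Every predictable process on $(0,1]$ agrees, outside a null set of paths, with a $\mathcal P$-measurable one.*

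PROOF. The first assertion holds because $\alpha_{k,j}\subset\mathcal F^0_{jh}$.

Let $s<u\le v$ be dyadic, with $0\le v<1$. By (iii), the function $(Z_u-Z_s)1\{t>v\}$ is a pointwise limit of $\Pi_{m,1}$-measurable functions. Approximating from the right, we see that it is $\mathcal P$-measurable for all real $s<u\le v$ with $0\le v<1$. So $\mathcal P$ contains $B\times(v,1]$ for every $B\in\mathcal F^0_v$.

If $B\in\mathcal F_v$, then $B$ agrees almost surely with a set in $\mathcal F^0_{v+1/n}$, for each $n$. Also $B\times(v,1]$ is the union of the sets $B\times(v+1/n,1]$. The monotone class theorem finishes the proof. ∎

**LEMMA 4.** *On $\Omega\times(0,1]$ let $\mu$ be a finite measure, $\nu$ a finite signed measure, and $\varepsilon_m$ finite measures decreasing to zero. For $\mu$-almost every point, the cell $Q\in\Pi_{m,k}$ containing it satisfies*
$$\nu(Q)/\mu(Q)\to d\nu/d\mu,\qquad\varepsilon_m(Q)/\mu(Q)\to0$$
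*as $m\to\infty$, uniformly in $k$. Here $d\nu/d\mu$ is the density of the absolutely continuous part, both measures being restricted to $\mathcal P$.*

PROOF. The first assertion is the Andersen–Jessen theorem. To see it, put $\omega=\mu+|\nu|$. By martingale convergence, $\nu(Q)/\omega(Q)\to d\nu/d\omega$ and $\mu(Q)/\omega(Q)\to d\mu/d\omega$. The second limit is positive $\mu$-almost everywhere, and we divide.

It follows that $\limsup\varepsilon_m(Q)/\mu(Q)\le d\varepsilon_l/d\mu$ for every $l$. The $\mu$-integral of the right side is at most the mass of $\varepsilon_l$, which tends to zero. ∎

PROOF OF LEMMA 2. Let $K_m$ be the set of $(z,t)$ such that $t\in I_j$ and $Y$ has oscillation greater than $1$ on $[jh,t)$. These sets decrease, and their intersection is empty because paths have left limits. If $t\in I_j$ and $t>\tau_j$, then $(z,t)\in K_m$.

For dyadic $s\in[0,1)$ put
$$E_s=\{(z,t):\ s<t\le1,\ \sup_{s\le u<t}|Y_u-Y_s|\le1\}.$$
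Again because of left limits, these countably many sets cover $\Omega\times(0,1]$. It suffices to prove the lemma on one of them. Fix $s$ and let
$$T=\inf\{u>s:\ |Y_u-Y_s|>2\}\wedge1 .$$
On $E_s$ we have $t\le T$.

On $[s,T]$ we have $|Y_u-Y_s|\le2+J$. Write $V-V_s=M+V^+-V^-$, where $M$ is a local martingale and $V^\pm$ are the positive and negative variations of $V^p$ from time $s$. If the stopping times $T_n$ localize $M$, then
$$EV^+_{T\wedge T_n}\le2+EJ+EV^-_1 .$$
By (B), $V^p$ therefore has integrable variation on $(s,T]$. It follows that $M$, stopped at $T$, is dominated by an integrable variable and is a martingale. The measures
$$\mu=P(dz)\,1_{(s,T]}(t)\,dC_t,\qquad\nu=P(dz)\,1_{(s,T]}(t)\,dV^p_t$$
are finite. On predictable sets $\mu$ is unchanged if $C^p$ replaces $C$. By Lemma 3, $d\nu/d\mu=\rho$ almost everywhere for $\mu$.

Let $\gamma_m$ be the measure that sits on the graph of $T$ with weight $|\Delta Y_T|\,1\{|\Delta Y_T|>2^m-1\}\,P(dz)$. Put
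$$\varepsilon_m=1_{K_m}(\mu+|\nu|)+\gamma_m+h\lambda .$$
These measures are finite and decrease to zero.

Take a point of $E_s$, and take $m\ge3$ with $s\in h\mathbb Z$. Let $Q=A\times I_j$ be the cell of the point in $\Pi_{m,k}$. Then $s\le jh<t$, so by (iv) *every* path in $A$ satisfies $|Y_u-Y_s|\le1$ on $[s,jh]$. Hence $\tau_j\le T$ on $A$. Since $A\in\mathcal F_{jh}$, optional stopping gives
$$E(D^V_j;A)=\nu(Q\cap\{t\le\tau_j\}),\qquad E(D^C_j;A)=\mu(Q\cap\{t\le\tau_j\}).$$

The rest of $Q$ lies in $K_m$. Jumps in $(s,T)$ have size at most $4$, so on $A$ the last term in (1) vanishes unless $\tau_j=T$. Also $h^2P(A)=h\lambda(Q)$. Therefore
$$|E(\xi^V_j;A)-\nu(Q)|\le\varepsilon_m(Q),\qquad|E(\xi^C_j;A)-\mu(Q)|\le\varepsilon_m(Q).$$

By Lemma 4, at $\mu$-almost every point of $E_s$, uniformly in $k$,
$$\frac{E(\xi^V_j;A)}{\mu(Q)}\to\rho,\qquad\frac{E(\xi^C_j;A)}{\mu(Q)}\to1,$$
and $\lambda(Q)/\mu(Q)$ tends to a finite limit. So
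$$E(\xi^C_j\mid\alpha_{k,j})/h=E(\xi^C_j;A)/\lambda(Q)$$
is eventually bounded away from zero, and the ratio $E(\xi^V_j\mid\alpha_{k,j})/E(\xi^C_j\mid\alpha_{k,j})$ tends to $\rho$. Both statements are uniform in $k$. Since $G^V_m/G^C_m$ is a weighted average of these ratios, the lemma follows. ∎

Without (B) we can still stop $V$ at a time when its drift becomes large. That time depends on $P$, and our partitions need not tell whether it has occurred. The next lemma controls what they learn about it.

**LEMMA 5.** *Let $\alpha_0,\dots,\alpha_L$ be increasingly fine partitions and $B_0\subset\dots\subset B_L$ events. Put $\Delta_j=P(B_j\mid\alpha_{j+1})-P(B_j\mid\alpha_j)$. Then $\sum_{j<L}E\Delta_j^2\le P(B_L)$.*

PROOF. Put $\psi(x)=x(1-x)$, $\pi_j=P(B_j\mid\alpha_j)$ and $\pi'_j=P(B_j\mid\alpha_{j+1})$. Then $E\Delta_j^2=E\psi(\pi_j)-E\psi(\pi'_j)$. Since $\pi_{j+1}\ge\pi_j'$ and $\psi'\le1$,
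$$E\psi(\pi_{j+1})\le E\psi(\pi'_j)+P(B_{j+1}\setminus B_j).$$
Summing, the total is at most $E\psi(\pi_0)+P(B_L\setminus B_0)\le P(B_L)$. ∎

PROOF OF THEOREM 2. Let $|\Delta V|\le c$, and take $m$ with $2^m\ge1+c$, so that nothing is clipped. Let $n_m$ be the number of $j$ with $\tau_j<(j+1)h$. For each path, $n_m$ is bounded in $m$, because it counts disjoint intervals on which the oscillation exceeds $1$. By bounded convergence,
$$\int|G^C_m/h-1|\,d\lambda\le h+E(hn_m)\to0 .$$
We will show that $G^V_m/h\to\rho$ in $\lambda$-measure. From now on $\xi_j$ and $D_j$ denote the $V$ coordinates.

We have
$$\sum_j\xi_j^2\le\sum_j(V_{(j+1)h}-V_{jh})^2+(1+c)^2n_m .$$
The sum on the right converges in probability to the quadratic variation of $V$ [5, I.4.47]. Hence $p(K)=\sup_mP(\sum_j\xi_j^2>K)$ tends to zero as $K\to\infty$. Fix $K$ and put $O_j=\{\sum_{i<j}\xi_i^2\le K\}$. This event is $\alpha_{1,j}$-measurable, and
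$$\sum_j1_{O_j}\xi_j^2\le K':=K+(1+c)^2 .$$

Fix $\delta\in(0,1/4)$. Choose a stopping time $T\le1$ with $P(T<1)\le\delta$ such that $V^p$ has integrable variation on $(0,T]$ and $V-V^p$, stopped at $T$, is a martingale. Put $\tilde D_j=V_{\tau_j\wedge T}-V_{jh\wedge T}$. On $\Omega\times I_j$ define
$$x_k=E(\xi_j\mid\alpha_{k,j})/h,\qquad y_k=E(\tilde D_j\mid\alpha_{k,j})/h .$$
Let $\nu=P(dz)1_{(0,T]}dV^p$. For a cell $Q=A\times I_j$, optional stopping shows that $E(\tilde D_j;A)$ differs from $\nu(Q)$ by at most $|\nu|(Q\cap K_m)$. Lemma 4, with $\mu=\lambda$, gives
$$\max_k|y_k-\rho|\to0\qquad\lambda\text{-almost everywhere on }\{t\le T\}.\tag{2}$$

Put $B_j=\{T\le jh\}$ for $j<2^m$, and $B_{2^m}=\{T<1\}$. Let $\pi_k=P(B_j\mid\alpha_{k,j})$ on $\Omega\times I_j$. For fixed $k$, define $\Delta_j$ as in Lemma 5 from the partitions $\alpha_{k,j}$. By (ii), $\xi_j$ is $\alpha_{k,j+1}$-measurable. So the conditional covariance of $\xi_j$ and $1_{B_j}$ given $\alpha_{k,j}$ is $E(\xi_j\Delta_j\mid\alpha_{k,j})$. This gives
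$$(1-\pi_k)x_k=y_k+e_k,\qquad e_k=\frac1hE\big(\xi_j1_{B_j^c}-\tilde D_j+\xi_j\Delta_j\,\big|\,\alpha_{k,j}\big).\tag{3}$$

The difference $D_j1_{B_j^c}-\tilde D_j$ vanishes unless $jh<T<\tau_j$. That happens for at most one $j$, and only if $T<1$. The difference is then at most $2+c$ in size. Let $O$ be the union of the sets $O_j\times I_j$. By (1), the Cauchy–Schwarz inequality and Lemma 5, for every $k$,
$$\int_O|e_k|\,d\lambda\le h+(2+c)\delta+\sqrt{K'\delta}.\tag{4}$$

For fixed $j$, $\pi_k$ is a martingale in $k$ with mean at most $\delta$. Doob's inequality gives $\lambda(\max_k\pi_k>\sqrt\delta)\le\sqrt\delta$. Off this set, (3) gives
$$|G^V_m/h-\rho|\le2\Big(\max_k|y_k-\rho|+\frac1N\sum_k|e_k|+\sqrt\delta\,|\rho|\Big).$$
By (2) and (4), for every $\epsilon>0$,
$$\limsup_m\lambda(|G^V_m/h-\rho|>\epsilon)\le p(K)+\sqrt\delta+\delta+\lambda\big(\sqrt\delta\,|\rho|>\tfrac\epsilon6\big)+\tfrac6\epsilon\big((2+c)\delta+\sqrt{K'\delta}\big).$$
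Let $\delta\to0$ and then $K\to\infty$. Together with Lemma 1, this shows that $g_m\to\rho$ in $\lambda$-measure.

Apply this to each $\theta_sZ$ and integrate over $s\in[-1,1)$. The set of $(z,t,u)\in\Omega\times(0,1]^2$ with $|g_m(\theta_{t-u}z,u)-\rho_t|>\epsilon$ then has measure tending to zero. A median can be wrong by more than $\epsilon$ only if at least half of the values are. The theorem follows. ∎

It remains to construct the counterexample. Rare bursts of drift will be hidden by rapidly changing signs, which can be read from the remote past. As the window grows, the signs are disclosed from right to left. Wherever time $0$ falls, there is then a window length at which a burst seems about to begin.

PROOF OF THEOREM 3. Suppose that $f_n(Z)\to b_0$ almost surely for every ergodic process with property 1. We will construct such a process with $\limsup|f_n(Z)|=\infty$ almost surely.

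Let $U$ be uniform on $(0,1]$, and cut the line into *blocks* $(i-U,i+1-U]$. Give the blocks independent labels $S_i$, uniform on $[0,1]$. Let $X$ be continuous with slope $S_i$ on block $i$. The past of $X$ shows where the blocks lie and what their labels are. Split the binary digits of each label, in the same way for all $i$, into infinitely many independent uniform variables, called *keys*. Let $W$ be an independent Brownian motion.

In every process below, $V$ is $W$ plus the integral of a drift. The drift is built by the same rule in every block, from labels and from independent coins attached to the blocks. Each process is thus a factor of the suspension of an i.i.d. sequence, and is ergodic. The *$n$-law* is the joint law of $U$ and the increments in $[-n,0]$. This window meets only the blocks $-n,\dots,0$.

We start with zero drift and proceed in rounds. At the start of round $r$ the drift, $b^{\rm old}$, is a function of the past of $X$. It is bounded by $s_r=H_1+\dots+H_{r-1}$, where the $H$'s are the heights chosen in earlier rounds. Choose $H=H_r\ge s_r$ so large that
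$$q=q_r=2(r+1+s_r)/H_r\quad\text{satisfies}\quad q_r\le2^{-r},\quad q_r\varphi(2H_r)\le2^{-r}.$$
The hypothesis on $\varphi$ allows this. Choose an integer $l=l_r$ with $2H/\sqrt l\le2^{-r}$, and cut every block into $l$ equal *pieces*. Give block $i$ a hidden coin $\beta_i$, equal to $1$ with probability $q$ and to $0$ otherwise. The round has $l+1$ steps, each with its own integer parameters $w$ and $\Lambda\ge1$.

* For $p=l,l-1,\dots,1$, in that order, divide piece $p$ of each block $i$ into $w$ equal intervals. Add $H\beta_i\sigma$ to the drift on each interval. The $w$ signs $\sigma=\pm1$ are read from a previously unused key of $S_{i-\Lambda}$.
* In the last step, replace $\beta_i$ by the indicator that a previously unused key of $S_{i-\Lambda}$ is at most $q$.

After the last step the drift is again a function of the past of $X$.

*For any given $n$, each step can be made to change the $n$-law arbitrarily little in total variation.* Take $\Lambda>n$. The keys newly used in the blocks $-n,\dots,0$ are then independent of $U$, of $W$, of the labels of those blocks, and of everything used before. So the last step does not change the $n$-law at all.

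For the other steps, condition on $U$, on the labels of these blocks, on the coins, and on the existing drift. On an interval of length $v=1/(lw)$, adding the drift $\pm H$ with a fair sign has likelihood ratio $e^{-H^2v/2}\cosh(H\,\Delta W)$, where $\Delta W$ is the increment of $W$ over the interval. Its second moment is $\cosh(H^2v)$. There are at most $(n+1)w$ such intervals, with independent signs. The total likelihood ratio has mean $1$ and second moment at most
$$\cosh(H^2v)^{(n+1)w}\le\exp\big((n+1)H^4/(2l^2w)\big).$$
This tends to $1$ as $w\to\infty$, which proves the claim.

Now consider the process just after piece $p$ has been treated. Project its drift on the observed past. By Lévy's characterization of Brownian motion, the process has property 1, with a bounded stationary drift $b$. When time $0$ lies in piece $p$,
$$b_0=b^{\rm old}_0+H\sigma\pi,\qquad\pi=P(\beta_0=1\mid\mathcal F_{0-}),$$
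where $\sigma$ is the sign at time $0$.

The pieces to the left of $p$ are still untreated. So $\beta_0$ affects the past only through a drift of size $H$ on an interval of length at most $1/l$. Given $U$, let $P_0$ and $P_1$ be the laws of the past when $\beta_0=0$ and $\beta_0=1$. Their relative entropy is at most $H^2/(2l)$. By Bayes' formula and Pinsker's inequality,
$$E(|\pi-q|\mid U)=q(1-q)\|P_1-P_0\|_1\le qH/\sqrt l .$$
Thus, given that $0$ lies in piece $p$, we have $\pi\ge q/2$ with probability at least $1-2^{-r}$. In that case $|b_0|\ge Hq/2-s_r=r+1$.

By assumption the scheme converges for this process. So we can choose $n=n_{r,p}$, larger than all earlier choices, with
$$P\big(0\text{ lies in piece }p,\ |f_n(Z)|<r\big)\le2\cdot2^{-r}/l_r .\tag{5}$$
At each step only finitely many such windows have been chosen. By the claim, we can perform the later steps so that together they change the probability in (5) by at most $2^{-r}/l_r$.

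Since $\sum q_r<\infty$, almost surely only finitely many rounds add anything to a given block. So the drifts converge to a locally bounded stationary drift $b$, and for each $n$ the $n$-laws converge in total variation. The limit $b$ is a predictable function of the past of $X$, so $W$ is an $(\mathcal F_t)$-Brownian motion. If $r$ is the last round that adds anything to block $0$, then $|b_0|\le s_r+H_r\le2H_r$. Hence
$$E\varphi(|b_0|)\le\varphi(0)+\sum_rq_r\varphi(2H_r)<\infty ,$$
and the limit process has property 1.

Finally, time $0$ lies in some piece of round $r$. Summing (5) over $p$, with the later changes included, we get
$$P\big(\max_p|f_{n_{r,p}}(Z)|<r\big)\le3\cdot2^{-r}$$
for the limit process. By the Borel–Cantelli lemma, $\limsup|f_n(Z)|=\infty$ almost surely. This contradicts our assumption. ∎

## References

1. H. Airault and H. Föllmer, *Relative densities of semimartingales*, Invent. Math. **27** (1974), 299–327.
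2. P. Algoet, *Universal schemes for prediction, gambling and portfolio selection*, Ann. Probab. **20** (1992), 901–941.
3. P. Algoet, *Universal schemes for learning the best nonlinear predictor given the infinite past and side information*, IEEE Trans. Inform. Theory **45** (1999), 1165–1185.
4. D. H. Bailey, *Sequential Schemes for Classifying and Predicting Ergodic Processes*, Ph.D. thesis, Stanford University, 1976.
5. J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.
6. G. Morvai and B. Weiss, *Estimating the conditional expectations for continuous time stationary processes*, Kybernetika **56** (2020), 410–431.
7. G. Morvai, S. Yakowitz and L. Györfi, *Nonparametric inference for ergodic, stationary time series*, Ann. Statist. **24** (1996), 370–379.
8. D. S. Ornstein, *Guessing the next output of a stationary process*, Israel J. Math. **30** (1978), 292–296.
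9. B. Ya. Ryabko, *Prediction of random sequences and universal coding*, Problems Inform. Transmission **24** (1988), 87–96.
10. B. Scarpellini, *Conditional expectations of stationary processes*, Z. Wahrsch. Verw. Gebiete **56** (1981), 427–441.
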